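\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{The Complexity of Finding a Singularity of Absolute Value Vector Fields on the Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how hard it is to find a singularity of the absolute value vector field $(I-pp^T)[Ap-|p|-b]$ on the unit sphere of $\R^n$, a test problem for nonsmooth Riemannian Newton methods. First, we show that these fields can simulate essentially arbitrary vector fields, and arbitrary gradient fields when $A$ is symmetric, without changing the parity of the dimension. We deduce that the problem is NP-complete for even $n$ and PPAD-complete for odd $n$. For symmetric $A$, it is PLS-complete for even $n$ and CLS-complete for odd $n$. Finally, for odd $n$, we give a pivoting method that needs at most $n(n-1)/2$ pivots on average when only the signs of the coordinates are randomized.
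\end{abstract}

\section{Introduction}
We study the problem of finding a singularity of the \emph{absolute value vector field} (AVVF)
\[
X_{A,b}(p):=(I-pp^T)\,[Ap-|p|-b],\qquad p\in\Sp^{n-1},
\]
where $A\in\R^{n\times n}$, $b\in\R^n$, and $|p|$ is taken componentwise. De Oliveira and Oliveira \cite{OO} use these fields to test a global version of the nonsmooth Newton method of \cite{OF}. Their instances are random, satisfy $\|A^{-1}\|<1/3$, and have a planted singularity; between $86\%$ and $100\%$ of them are solved. For the equation $Ax-|x|=b$ in $\R^n$, the same condition makes the semismooth Newton method converge from every starting point \cite{BFP}. On the sphere, however, every AVVF can be written so as to satisfy it. This leads us to ask how special the AVVFs really are, and how hard their singularities are to find. To our knowledge, this question has not been considered.

The closest results concern either Euclidean domains or functions given by programs. Solvability of the absolute value equation is NP-hard \cite{Man}; see \cite{GBRS,Hla} for its relation to other piecewise linear systems. Finding a zero of a circuit-defined vector field on an even-dimensional sphere is PPAD-complete \cite{GH}. Finding a KKT point in a box is CLS-complete \cite{FGHS1}, even for quadratic objectives \cite{FGHS2}. Finding a stationary point of a bounded function on the plane, given by a Turing machine, is PLS-complete \cite{HZ}. An AVVF is much more rigid: its only nonlinear datum is the fixed term $|p|$, without which the problem reduces to linear algebra and one univariate polynomial equation.

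Our aim is to prove that the problem is complete for the following classes, even when $b=0$ and $\|A^{-1}\|<1/3$ (Theorem~\ref{th:main}).
\begin{center}
\begin{tabular}{l|cc}
 & $n$ even & $n$ odd\\ \hline
$A$ arbitrary & NP & PPAD\\
$A$ symmetric & PLS & CLS $=$ PPAD $\cap$ PLS
\end{tabular}
\end{center}
The classification follows from two universality theorems, of which the symmetric one is the main work. We borrow from \cite{FGHS2} the simulation of backpropagation by penalties and the use of a maximum over residue classes of a grid. The new difficulty is that every auxiliary variable enlarges the sphere and creates further critical points, all of which must be made hard to find. We also show that, for odd $n$, randomizing $n$ signs makes any instance easy on average, so that random tests can conceal the worst case.

Section~\ref{sec:not} fixes the notation. Section~\ref{sec:pre} recalls the hardness results that we use and encodes smooth functions by piecewise quadratic ones. Section~\ref{sec:uni} proves the universality theorems and the classification. Section~\ref{sec:ran} treats random instances, and Section~\ref{sec:con} closes with some remarks.

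\section{Notations and Definitions}\label{sec:not}
We write $\|\cdot\|$ for the Euclidean norm, $\Sp^{n-1}$ for the unit sphere of $\R^n$, and $\mathbf 1$ for the vector of ones. A \emph{sign matrix} is a diagonal matrix with diagonal entries $\pm1$.

\begin{definition}
A unit vector $z$ is a $\delta$-singularity of $\Xi:\R^d\to\R^d$ if $\|(I-zz^T)\Xi(z)\|\le\delta$ or, equivalently, if $\|\Xi(z)-\lambda z\|\le\delta$ for some $\lambda\in\R$. When $\Xi=\nabla G$, we call $z$ a $\delta$-critical point of $G$.
\end{definition}

Given rational $A$, $b$ and $\varepsilon>0$, written in binary, our problem is to
\begin{equation}\label{eq:P}
\text{find a rational } p\in\Sp^{n-1}\quad\text{such that}\quad\|X_{A,b}(p)\|\le\varepsilon .
\end{equation}
We refer to \cite{FGHS1} for the classes PPAD, PLS and CLS. Stereographic projection rounds a unit vector to a nearby rational unit vector, and we omit this rounding below.

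\begin{remark}\label{rem:shift}
Since $(I-pp^T)p=0$, we have $X_{A+cI,b}=X_{A,b}$. Taking $c>\|A\|+3$ shows that the condition $\|A^{-1}\|<1/3$ excludes no vector field.
\end{remark}

Each reduction fixes a bounded number of parameters, one after another. The constant in $O(\cdot)$ does not depend on the parameter being chosen or on later ones. It is at most $2^{\mathrm{poly}}$, where the polynomial is in the length of the input and of the earlier parameters. Hence ``small'' and ``large'' parameters can always be taken of polynomial length. The constant in $O_d(\cdot)$ depends only on $d$.

Next, we describe the two kinds of input that will be simulated.

\begin{definition}
A circuit with input $z\in\R^d$ consists of gates $y_i=|\ell_i(z,y_1,\dots,y_{i-1})|$, $1\le i\le N$, and an output $\ell_0(z,y)$, where all the $\ell_i$ are rational affine maps. It is homogeneous if they are linear.
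\end{definition}

Such circuits also compute maxima and minima, because $2\max\{u,v\}=u+v+|u-v|$.

\begin{definition}
A $C^1$ function $G$ is presented if we are given a Turing machine that approximates $G$ and $\nabla G$ to any number of bits in polynomial time, together with a valid bound on $|G|$, on $\|\nabla G\|$ and on the Lipschitz constant of $\nabla G$.
\end{definition}

We finish with the class of functions that lies behind the symmetric AVVFs. Put $\psi(t):=t|t|$, and note that $\psi(st)=\psi(s)\psi(t)$.

\begin{definition}
The class $\mathcal F$ consists of the sums of a quadratic form and finitely many terms $c\,\psi(\langle a,x\rangle)$. A profile is a compactly supported, piecewise quadratic $C^1$ function on $\R$ with rational data.
\end{definition}

The gradient of a function in $\mathcal F$ is Lipschitz and positively homogeneous of degree one. A profile can be written as $W(t)=\sum_j2c_j(t-t_j)_+^2$ with $\sum_jc_j(t-t_j)^2\equiv0$, so that $W(t)=\sum_jc_j\psi(t-t_j)$. Therefore
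\begin{equation}\label{eq:prof}
\psi(s)W(r/s)=\sum_jc_j\psi(r-t_js)\in\mathcal F .
\end{equation}
The gradient of \eqref{eq:prof} in $(r,s)$ is $|s|\,(W'(t),\,2W(t)-tW'(t))$, where $t=r/s$. It is thus $O(|s|)$, and it vanishes unless $r=O(|s|)$.

\section{Preliminary Results}\label{sec:pre}
We first collect the known results on which the classification rests.

\begin{theorem}\label{th:known}
With the tolerance $\delta$ written in binary, the following statements hold.
\begin{enumerate}
\item[(a)] \cite[Theorem 4]{GH} Finding an approximate zero of a polynomial-time computable tangent field, with Lipschitz constant $2^{\mathrm{poly}}$, on an even-dimensional sphere is in PPAD. The dimension may be part of the input.
\item[(b)] \cite{EY} Given a circuit computing $f:[0,1]^k\to[0,1]^k$, finding $x$ with $\|f(x)-x\|\le\delta$ is PPAD-hard.
\item[(c)] \cite{FGHS1} CLS $=$ PPAD $\cap$ PLS. Given a presented $f$ on $[-1,1]^2$, it is CLS-hard to find a $\delta$-KKT point, that is, $x$ with $\partial_if(x)\le\delta$ unless $x_i=-1$, and $\partial_if(x)\ge-\delta$ unless $x_i=1$.
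\item[(d)] \cite[Theorem 3.1]{HZ} Given a presented $f$ on $\R^2$, finding $x$ with $\|\nabla f(x)\|\le\delta$ is PLS-hard.
\end{enumerate}
\end{theorem}

In (b), we use the standard fact that linear programming recovers an exact fixed point of a circuit from an exponentially accurate one. The next lemma transfers (c) and (d) to spheres. All cutoff functions are taken of class $C^2$ and piecewise polynomial in the relevant variables.

\begin{lemma}\label{le:spheres}
Finding a $\delta$-critical point of a presented function is CLS-hard on $\Sp^2$ and PLS-hard on $\Sp^3$.
\end{lemma}
\begin{proof}
Let $f$ be as in (c) and let $\eta>0$ be small. Take a cutoff $\xi$ supported in $(-1,1)^2$ and equal to $1$ on $[-1+\eta,1-\eta]^2$. Put
\[
f_1(x):=\xi(x)f(x)+\Theta\sum_{i=1}^2(|x_i|-1+3\eta)_+^2,\qquad 2\Theta\eta\ge1+\sup\|\nabla(\xi f)\|.
\]
If $\|\nabla f_1(x)\|\le\eta$, then $|x_i|<1-2\eta$ for both $i$. Replacing each $x_i$ with $|x_i|>1-3\eta$ by $\sgn x_i$ then gives an $O(\eta)$-KKT point of $f$.

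Let $\vartheta(t):=\sin\pi t$ for $|t|\le1/2$ and $\vartheta(t):=\sgn t$ otherwise. On $\Sp^2$, define $G(z):=\vartheta(z_3)(C-f_1(x))$, where $x:=(2z_1,2z_2)$ and $C\ge1+\max_{\|x\|\le2}f_1(x)$. If $x\notin[-1,1]^2$, the radial derivative of $f_1$ is at least $1$. The northward derivative of $G$ is then at least $\vartheta'(z_3)/2+2z_3\vartheta(z_3)\ge1/2$. If $x\in[-1,1]^2$, then $|z_3|\ge1/\sqrt2$ and $G=\pm(C-f_1)$, whose Riemannian gradient has norm at least $\|\nabla f_1(x)\|$. This proves the first statement.

Now let $f$ be as in (d). Write the points of $\Sp^3$ as $(\zeta,\omega)\in\mathbb C^2$, and use the coordinates $\theta=\arg\zeta$ and $\omega$ where $\zeta\ne0$. Put
\[
h:=(32|\omega|^2-1)\sin\theta-\tfrac14\sin2\theta,\qquad \mathcal B:=\{\cos\theta\ge0,\ |\omega|\le1/4\}.
\]
The derivative $h_\theta=(32|\omega|^2-1)\cos\theta+\frac12-\cos^2\theta$ is at least $1/2$ on $\partial\mathcal B$. It is at least $1/4$ at the points outside $\mathcal B$ with $|\omega|\le1/12$. Fix a cutoff $\xi$ equal to $1$ on $\mathcal B$, such that $|\omega|<1/3$ and $h_\theta\ge1/4$ on $\operatorname{supp}\xi\setminus\mathcal B$. Fix another cutoff $\xi_1$, equal to $1$ for $|\omega|\le1/3$ and to $0$ for $|\omega|\ge1/2$. For a large absolute constant $K$ and a small $\eta$, set
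\[
f_2:=\xi_1h+\eta\,\xi f(\omega/\eta^2),\qquad G(\zeta,\omega):=K|\omega|^2+f_2(\zeta,\omega)-f_2(\omega,\zeta).
\]
Exchanging $\zeta$ and $\omega$ turns $G$ into $K-G$, so we may assume that $|\omega|\le|\zeta|$. The last term of $G$ then vanishes.

Consider a point outside $\mathcal B$. If it lies in $\operatorname{supp}\xi$ or has $|\omega|\le1/12$, then $G_\theta\ge1/4-O(\eta)$. Otherwise, $\|\nabla_\omega G\|\ge1$ by the choice of $K$. In $\mathcal B$, we have $\nabla_\omega G=\eta^{-1}\nabla f(\omega/\eta^2)+O(1)$. Hence every $\eta$-critical point of $G$ yields a point where $\nabla f=O(\eta)$.
\end{proof}

We now construct a penalty for a single gate. Fix an odd profile $e$ with $|e'|\le1$ and $e(t)=t$ on $[-2,2]$, and define
\[
E(z,u):=\psi(z)e(u/z),\qquad \Pi(z,u):=\tfrac12(z^2+u^2)-E(z,u).
\]
By \eqref{eq:prof}, both functions belong to $\mathcal F$, and $\nabla E(0,u)=0$.

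\begin{lemma}\label{le:pen}
At every point, $\partial_2\Pi=\kappa\,(u-|z|)$ for some $\kappa\in[1/3,3]$, and $\frac16(u-|z|)^2\le\Pi\le\frac32(u-|z|)^2$. Moreover, $\partial_1\Pi=-\sigma\,\partial_2\Pi$, where $|\sigma|$ is at most an absolute constant $C_*$, and $\sigma=\sgn z$ if $|u|\le2|z|$.
\end{lemma}
\begin{proof}
If $|u|\le2|z|$, then $\Pi=\frac12(u-|z|)^2$. Otherwise, both $\partial_2\Pi=u-|z|e'(u/z)$ and $u-|z|$ lie between $u/2$ and $3u/2$, while $|\partial_1\Pi|$ is at most a constant times $|z|$. The bounds on $\Pi$ follow by integration from $u=|z|$.
\end{proof}

In the rest of this section, $d\ge2$ is fixed, $\delta$ is small, and $G$ satisfies the following assumption.
\begin{itemize}
\item[{\bf A1.}] $G:\R^d\to\R$ is positively homogeneous of degree two, it is presented on $\Sp^{d-1}$, and $\nabla G-\mathrm{id}$ is $\frac12$-Lipschitz.
\end{itemize}
In particular, $0\le G(z)\le3$ for $\|z\|\le2$, and
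\begin{equation}\label{eq:cvx}
\tfrac14\|z-a\|^2\le G(z)-G(a)-\langle\nabla G(a),z-a\rangle\le\tfrac34\|z-a\|^2 .
\end{equation}
A \emph{formal gradient} of a circuit at $z$ is obtained by the chain rule, using a number $\sigma_i\in[-C_*,C_*]$ as the derivative of the $i$-th absolute value. We require $\sigma_i=\sgn\ell_i$ whenever $|\ell_i|\ge\delta^3$ at $z$. The next lemma is a variant of the mesa construction of \cite{FGHS2}, simplified by convexity.

\begin{lemma}\label{le:circ}
One can compute in polynomial time a circuit such that, for $\|z\|\le2$, its output is $G(z)+O_d(\delta)$ and all its formal gradients are $\nabla G(z)+O_d(\delta)$.
\end{lemma}
\begin{proof}
For $a\in\delta\mathbb Z^d$ with $\|a\|\le3$, a Boolean circuit of polynomial size computes an affine function $t_a$ whose coefficients are within $\delta^2$ of those of the tangent plane to $G$ at $a$. Let $K\ge4$ be an integer depending only on $d$, chosen below. Split $\delta\mathbb Z^d$ into the $K^d$ cosets $\cL$ of $K\delta\mathbb Z^d$, and let $K\delta\,r_\cL(z)$ be the distance from $z$ to $\cL$ in the maximum norm.

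The function $r_\cL$ has a circuit of polynomial size. Indeed, the maps $x\mapsto|x-2^i|$, for $i=k-1,\dots,0$, fold $[0,2^k]$ onto $[0,1]$ and preserve the distance to $\mathbb Z$.

Next, let $\st(t):=\frac12+6|t+\frac1{24}|-6|t-\frac1{24}|$. If $x$ is within $1/3$ of an integer in $[0,2^k)$, then $\st(x-2^{k-1}+\frac12)$ is the leading bit of that integer. Subtracting its contribution and repeating gives the other bits. For bits $\beta,\beta'$, the value $\st(\frac32-\beta-\beta')$ is their NAND, and $2\beta z_i=|z_i+6\beta-3|+z_i-3$. We thus obtain a circuit $u_\cL$ that outputs $t_a(z)$ whenever $r_\cL(z)\le1/3$, where $a$ is the point of $\cL$ nearest to $z$. In that case, all its gates have arguments of modulus at least $1/8$, so its only formal gradient is $\nabla t_a$.

Put $w_\cL:=100(\frac14-r_\cL)$ and output $\max_\cL\min\{u_\cL,w_\cL\}$, using a binary tree with $O_d(1)$ nodes. The formal gradient at a node is an affine combination, with bounded coefficients, of those of the children whose values are within $\delta^3$ of its own. Hence the formal gradient of the output is an affine combination, with coefficients $O_d(1)$, of those of certain leaves. Each such leaf and its parent have values within $\delta^2$ of the output.

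By \eqref{eq:cvx}, applied to the point of $\delta\mathbb Z^d$ nearest to $z$, the output is at least $G(z)-C\delta^2$. Here $C$, and $C'$ below, depend on $d$ but not on $K$. Suppose that $\min\{u_\cL,w_\cL\}$ is within $\delta^2$ of the output. Then $w_\cL\ge-1$, so $r_\cL<1/3$ and
\[
u_\cL=t_a(z)\le G(z)-\tfrac14\|z-a\|^2+C\delta^2 .
\]
It follows that the output is at most $G(z)+C\delta^2\le4$, and that $\|z-a\|\le C'\delta$. For $K\ge8C'$, we get $w_\cL\ge12$. Thus only leaves $u_\cL$ contribute, each with the gradient $\nabla t_a=\nabla G(z)+O_d(\delta)$.
\end{proof}

We close the section by turning this circuit into a sum of profiles.

\begin{lemma}\label{le:ridge}
In polynomial time, one can compute $N$ and $\beta\in\mathbb Q^N$ and then, for any given $\Lambda\ge1$, a number $\mu>0$ and a function
\[
g(Z,Y)=\sum_jW_j(\langle a_j,Z\rangle+\langle m_j,Y\rangle),\qquad (Z,Y)\in\R^d\times\R^N,
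\]
with profiles $W_j$ and $\langle m_j,\beta\rangle\ne0$, that have the following property. If $\|Z\|\le2$ and $\|\nabla_Yg+\mu H^{-1}Y\|\le\mu$ for some symmetric $H$ with spectrum in $[1/\Lambda,\Lambda]$, then
\[
\nabla_Zg=\nabla G(Z)+O_d(\delta),\qquad 2g-\langle Z,\nabla_Zg\rangle-\langle Y,\nabla_Yg\rangle=O_d(\delta).
\]
\end{lemma}
\begin{proof}
Take the circuit of Lemma~\ref{le:circ}. For a large $\Theta$, put
\[
Q(Z,Y):=\ell_0(Z,Y)+\Theta\sum_{i=1}^N\Pi(\ell_i(Z,Y),Y_i).
\]
With $\pi_i:=\Theta\,\partial_2\Pi(\ell_i,Y_i)$, Lemma~\ref{le:pen} gives
\begin{equation}\label{eq:back}
\nabla Q=\nabla\ell_0+\sum_i\pi_i(\nabla Y_i-\sigma_i\nabla\ell_i).
\end{equation}
Suppose that $\|Z\|\le2$ and $\|\nabla_YQ\|\le1$. The $Y$-components of \eqref{eq:back} form a unit triangular system for $\pi$, so $\pi=O(1)$ independently of $\Theta$. Hence $Y_i=|\ell_i|+O(1/\Theta)$. Consequently, $Y$ and $Q$ are within $O(1/\Theta)$ of the exact gate values and of the output. For large $\Theta$, the $\sigma_i$ therefore define a formal gradient $\gamma_0$ of the output, and formal gradients $\gamma_i=O(1)$ of the gates. The sum in \eqref{eq:back} is orthogonal to $(v,\langle\gamma_1,v\rangle,\dots,\langle\gamma_N,v\rangle)$ for every $v\in\R^d$. Thus
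\begin{equation}\label{eq:Q}
\nabla_ZQ+\sum_i\gamma_i\,\partial_{Y_i}Q=\gamma_0=\nabla G(Z)+O_d(\delta),\qquad Q=G(Z)+O_d(\delta).
\end{equation}

Fix $\Theta$, and let $Q_\infty(Y)$ be obtained from $Q$ by setting $\ell_0$, $Z$ and the constant terms of the $\ell_i$ to zero. This function is homogeneous of degree two, and $\|Y\|^2=O(Q_\infty(Y))$ by Lemma~\ref{le:pen} and induction on the gates. Since $\nabla\Pi$ is Lipschitz, $\nabla_YQ=\nabla Q_\infty+O(1)$. We can therefore fix $R$ such that
\begin{equation}\label{eq:coer}
\langle Y,\nabla_YQ\rangle>\|Y\|\qquad\text{for }\|Y\|\ge R,\ \|Z\|\le2 .
\end{equation}

By \eqref{eq:prof} and the identity $2(\ell_i^2+Y_i^2)=(Y_i+\ell_i)^2+(Y_i-\ell_i)^2$, the function $Q$ is a sum of piecewise quadratic $C^1$ functions of linear forms $\langle a,Z\rangle+\langle m,Y\rangle$ with $m\ne0$. (The output $\ell_0$ involves the last gate.) Replace these functions by profiles so that their sum $\widetilde Q$ equals $Q$ near $\{\|Z\|\le2,\ \|Y\|_\infty\le R+1\}$. Take $\beta:=(1,t,\dots,t^{N-1})$ with $t$ so large that all the products $\langle m,\beta\rangle$ are nonzero.

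Let $C_1\ge\sup\|\nabla\widetilde Q\|+\sqrt N+1$, and let $\mu\le1$ be small. Choose an even profile $W$ such that $W=0$ on $[0,R]$, $W'\ge0$ on $[R,R+1]$, $W'\ge-1$ on $[0,\infty)$, and
\[
W'>(1+\Lambda^2)C_1\quad\text{on }[R+1,\ R+1+\Lambda C_1/\mu].
\]
Set $g:=\widetilde Q+\sum_iW(Y_i)$, and let $(Z,Y)$ satisfy the hypothesis. Taking the inner product with $Y$ gives $\|Y\|\le\Lambda C_1/\mu$. The hypothesis then gives $|W'(Y_i)|\le(1+\Lambda^2)C_1$, whence $\|Y\|_\infty<R+1$. Therefore $\nabla_Yg=O(\mu)$. Since $Y_iW'(Y_i)\ge0$, inequality \eqref{eq:coer} forces $\|Y\|<R$ for small $\mu$. Thus $g=Q$ near $(Z,Y)$, and the conclusion follows from \eqref{eq:Q} and Euler's identity $2G(Z)=\langle Z,\nabla G(Z)\rangle$.
\end{proof}

\section{Universality of the Absolute Value Vector Fields}\label{sec:uni}
In this section, we show that AVVFs with $b=0$ simulate other vector fields while preserving the parity of the dimension. We start with arbitrary matrices, for which two coordinates per gate suffice.

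\begin{theorem}\label{th:gen}
Given a homogeneous circuit $\Xi:\R^d\to\R^d$ and $\delta>0$, one can compute in polynomial time a rational matrix $A$ of order $n\equiv d\pmod2$ and $\varepsilon>0$ such that:
\begin{enumerate}
\item[(i)] the first $d$ coordinates of every $\varepsilon$-singularity of $X_{A,0}$, once normalized, form a $\delta$-singularity of $\Xi$;
\item[(ii)] if $\Xi$ vanishes at a unit vector, then $X_{A,0}$ has a singularity.
\end{enumerate}
\end{theorem}
\begin{proof}
Add $d$ gates so that the output $\ell_0$ is $\Xi(z)+|z|$. For a large $T$, write $p=(z,w_1,\dots,w_N)$ with $w_i=(u_i+v_i/T,\,-u_i+v_i/T)\in\R^2$. Define linear functions of $p$ recursively by $\hat\ell_i:=\ell_i(z,\hat y)$ and $\hat y_i:=\frac32u_i-2\hat\ell_i$. Let the $z$-block of $Ap$ be $\ell_0(z,\hat y)$, and let its $w_i$-block be
\[
\big(2(u_i-\hat\ell_i)-2Tv_i,\ \ 2(u_i-\hat\ell_i)+2Tv_i\big).
\]
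Observe that $\hat\ell_i=u_i-|u_i|/2$ implies $\hat y_i=|\hat\ell_i|$. If $\Xi(z)=0$, solve these equations successively for the $u_i$ and put $v_i=0$. Then $Ap=|p|$, which proves (ii).

For (i), let $\|p\|=1$ and $\|Ap-|p|-\lambda p\|\le\varepsilon:=1/T$. The half-sum and half-difference of the rows of the $w_i$-block give
\[
2u_i-\frac\lambda Tv_i=2\hat\ell_i+\max\{|u_i|,|v_i|/T\}+e_i,\qquad \frac\lambda Tu_i+2v_i=\frac{m_i+e_i'}T,
\]
where $|m_i|\le|u_i|$ and $|e_i|,|e_i'|\le1/T$. For every real $\lambda$, the matrix on the left expands norms by a factor of at least $2$. Thus $\|(u_i,v_i)\|\le4|\hat\ell_i|+4/T$, and induction shows that this is $O(\|z\|+1/T)$. Since $\|p\|=1$, we obtain $1/\|z\|=O(1)$, and the $z$-block gives $\lambda=O(1)$. Hence $\hat\ell_i=u_i-|u_i|/2+O(1/T)$ and $\hat y_i=|\hat\ell_i|+O(1/T)$. The $z$-block now reads $\Xi(z)=\lambda z+O(1/T)$.
\end{proof}

This proof uses blocks without real eigenvalues, which a symmetric matrix cannot provide. In the symmetric case, we therefore give all the variables the same status. They form three layers, each of which uses the next one as its workspace. Below, the variable $s$ plays the role of the constant $1$, and $t$ switches the simulation off when the mass of the point sits on the variables defining $s$.

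\begin{lemma}\label{le:layers}
Fix $d\ge2$. Given $G$ satisfying {\bf A1} and $\delta>0$, one can compute in polynomial time $\eta>0$ and $F\in\mathcal F$ on $\R^m$, with $m\equiv d\pmod2$, such that every $\eta^3$-critical point of $F$ yields an $O_d(\delta)$-critical point of $G$.
\end{lemma}
\begin{proof}
Take $N$ and $\beta$ from Lemma~\ref{le:ridge}, and let $M\in\{N+2,N+3\}$ be odd. Take $\mu$ and $g$ for $\Lambda:=3M+2d\|\beta\|^2$. We choose a small $\tau$ and then a small $\eta$. The constants in $O(\cdot)$ depend on neither, while those in $O_\tau(\cdot)$ may depend on $\tau$.

Let $m:=3Md$. Write $x=(x_0,x_1,x_2)$, with layer indices taken modulo $3$, where $x_a$ consists of $M$ \emph{sites} $x_{a,k}\in\R^d$. Put $\lambda_{a,k}:=aM+k$ for $a\in\{0,1,2\}$, and let $B_a$ multiply the site $x_{a,k}$ by $\lambda_{a,k}$. For each $a$, write
\[
\lambda_{a+1,j}-\lambda_{a,k}=\varsigma_a\,\omega_{k,j},\qquad \varsigma_a=\pm1,\quad 1\le\omega_{k,j}\le3M,
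\]
and set $\alpha_k:=\omega_{k,N+1}$ and $\alpha_k':=\omega_{k,N+2}$. These numbers also depend on $a$. For $v\in(\R^d)^M$, let $y_j$ be the first coordinate of $v_j$ for $j\le N$, and put
\[
S:=v_{N+1},\quad S':=v_{N+2},\quad s:=\sum_{i=1}^dS_i,\quad t:=\sum_{i=1}^d(S_i'-S_i),\quad w:=y+t\beta .
\]
For $u,v\in(\R^d)^M$, define
\begin{align*}
\Phi(z,s,w)&:=\frac{\tau^2}\mu\,\psi(s)\,g\Big(\frac zs,\frac w{\tau s}\Big),\\
\Gamma_a(u,v)&:=\Phi\Big(\sum_ku_k,s,w\Big)-\sum_{k=1}^M(\alpha_k+\alpha_k')\sum_{i=1}^dE\Big(u_{k,i},\frac{\alpha_kS_i+\alpha_k'S_i'}{\alpha_k+\alpha_k'}\Big),\\
F(x)&:=\sum_{a=0}^2\Big[\tfrac12\langle x_a,B_ax_a\rangle+\varsigma_a\Gamma_a(\eta x_a,x_{a+1})\Big].
\end{align*}
By \eqref{eq:prof}, these functions belong to $\mathcal F$, and the partial gradients of $\Phi$ satisfy
\begin{equation}\label{eq:Phi}
\Phi_w=O(\tau|s|),\qquad \Phi_z=O(\tau^2|s|),\qquad \Phi_s=O(\tau^2|s|).
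\end{equation}

\emph{Step 1: an estimate for $\nabla\Gamma_a$.} Let $\rho(v):=\min_k(\sum_{j\ne k}\|v_j\|^2)^{1/2}$. We claim that
\begin{equation}\label{eq:quiet}
\nabla\Gamma_a(u,v)=O(\tau\rho(v))+O_\tau(\|u\|).
\end{equation}
Since $\nabla\Gamma_a$ is Lipschitz, we may take $u=0$, where the terms with $E$ have zero gradient. If the minimum in $\rho$ is attained at some $k\ne N+1$, then $s=O(\rho)$ and \eqref{eq:Phi} applies. Otherwise, $w=-s\beta+O(\rho)$. The $j$-th term of $\Phi$ has zero gradient unless $\langle m_j,w\rangle=O(\tau|s|)$. Because $\langle m_j,\beta\rangle\ne0$, this again forces $s=O(\rho)$ when $\tau$ is small.

\emph{Step 2: concentration on one site.} Let $\|x\|=1$ and $\|\nabla F(x)-\lambda x\|\le\eta^3$. In layer $c$, this reads
\begin{equation}\label{eq:layer}
(B_c-\lambda I)x_c+\varsigma_{c-1}\nabla_v\Gamma_{c-1}(\eta x_{c-1},x_c)+\varsigma_c\,\eta\nabla_u\Gamma_c(\eta x_c,x_{c+1})=O(\eta^3).
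\end{equation}
Let $\lambda_{a,k}$ be nearest to $\lambda$, so that all the other $\lambda_{c,j}$ are at distance at least $1/2$ from $\lambda$. Let $r\ge\rho(x_a)$ be the norm of the part of $x_a$ outside site $k$. Insert \eqref{eq:quiet} into \eqref{eq:layer}. On the sites other than $(a,k)$, the first term absorbs the error $O(\tau\rho(x_c))$. This shows that $r$, $x_{a-1}$ and $x_{a+1}$ are $O_\tau(\eta)$. Substituting these bounds for $c=a-1$, and then for $c=a$, gives
\begin{equation}\label{eq:loc}
x_{a+1}=O_\tau(\eta),\qquad \|x_{a-1}\|+r+|\lambda-\lambda_{a,k}|=O_\tau(\eta^2).
\end{equation}
Thus $x_{a,k}$ is the site of largest norm. We shall prove that $z:=x_{a,k}/\|x_{a,k}\|$ is the required point.

Let $u$ have $z$ at site $k$ and zero elsewhere, and let $v:=x_{a+1}/\eta$. Then $x_a=u+O_\tau(\eta^2)$. Dividing \eqref{eq:layer} for $c=a+1$ by $\varsigma_a\eta$, and using homogeneity, we obtain
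\[
\omega_{k,j}v_j+\nabla_{v_j}\Gamma_a(u,v)=O_\tau(\eta),\qquad 1\le j\le M .
\]
From now on, $\eta$ is so small that every term $O_\tau(\eta)$ is at most $\tau^3$.

\emph{Step 3: the workspace computes $\nabla G(z)$.} Write $\alpha:=\alpha_k$, $\alpha':=\alpha_k'$ and $U:=(\alpha S+\alpha'S')/(\alpha+\alpha')$. Up to errors $O(\tau^3)$, the last equations give
\begin{gather*}
\omega_{k,j}y_j=-\Phi_{w_j},\\
\alpha\big(S_i-\partial_2E(z_i,U_i)\big)=\langle\beta,\Phi_w\rangle-\Phi_s,\qquad
\alpha'\big(S_i'-\partial_2E(z_i,U_i)\big)=-\langle\beta,\Phi_w\rangle .
\end{gather*}
Combining the two equations on the second line, we get
\begin{align}
(\alpha+\alpha')\,\partial_2\Pi(z_i,U_i)&=-\Phi_s+O(\tau^3),\label{eq:sum}\\
S_i'-S_i&=-(1/\alpha+1/\alpha')\langle\beta,\Phi_w\rangle+\Phi_s/\alpha+O(\tau^3).\label{eq:diff}
\end{align}
By \eqref{eq:Phi} and Lemma~\ref{le:pen}, it follows that $S_i=|z_i|+O(\tau|s|+\tau^3)$. Hence $s=\|z\|_1+O(\tau)$ lies in $[1/2,2d]$. Moreover, \eqref{eq:diff} and the equations for $y$ yield
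\[
w=-H\Phi_w+O(\tau^2),\qquad H:=\operatorname{diag}(1/\omega_{k,j})_{j\le N}+d\,(1/\alpha+1/\alpha')\beta\beta^T,
\]
and the spectrum of $H$ lies in $[1/\Lambda,\Lambda]$. Put $Z:=z/s$ and $Y:=w/(\tau s)$. Since $\Phi_w=(\tau s/\mu)\nabla_Yg$, we have $\nabla_Yg+\mu H^{-1}Y=O(\tau)$. For small $\tau$, Lemma~\ref{le:ridge} applies and gives
\begin{align*}
\Phi_z&=\frac{\tau^2s}\mu\nabla_Zg=\frac{\tau^2}\mu\big(\nabla G(z)+O_d(\delta)\big),\\
\Phi_s&=\frac{\tau^2s}\mu\big(2g-\langle Z,\nabla_Zg\rangle-\langle Y,\nabla_Yg\rangle\big)=\frac{\tau^2}\mu O_d(\delta).
\end{align*}
Now $-\partial_1E(z_i,U_i)=\partial_1\Pi(z_i,U_i)-z_i$ and $|\partial_1\Pi|\le C_*|\partial_2\Pi|$. Together with \eqref{eq:sum}, this shows that
\begin{equation}\label{eq:signal}
\nabla_{u_k}\Gamma_a(u,v)=\frac{\tau^2}\mu\big(\nabla G(z)+O_d(\delta)\big)-(\alpha+\alpha')z+O(\tau^3).
\end{equation}
For $j\ne k$, we simply have $\nabla_{u_j}\Gamma_a(u,v)=\Phi_z=O(\tau^2)$.

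\emph{Step 4: conclusion.} By \eqref{eq:quiet} and \eqref{eq:loc}, equation \eqref{eq:layer} for $c=a$ becomes
\[
(B_a-\lambda I)x_a+\varsigma_a\eta^2\nabla_u\Gamma_a(u,v)=O(\tau r+\eta^2\tau^3).
\]
The sites $j\ne k$ give $r=O(\eta^2\tau^2)$, so the right side is $O(\eta^2\tau^3)$. Apply $I-zz^T$ to site $k$, use \eqref{eq:signal}, and divide by $\eta^2\tau^2/\mu$. We obtain $(I-zz^T)\nabla G(z)=O_d(\delta)+O(\tau)$, which completes the proof.
\end{proof}

The function $F$ has many kinks in arbitrary directions, whereas an AVVF has exactly $n$ orthogonal kinks of equal strength. The next lemma removes this difference. It splits $\R^n$ into subspaces, on each of which the nonlinearity of the AVVF is a nonzero multiple of that of $F$.

\begin{lemma}\label{le:tile}
Given $F\in\mathcal F$ on $\R^m$ and $\delta>0$, one can compute in polynomial time $\varepsilon>0$ and a rational symmetric matrix $A$, whose order is an odd multiple of $m$, such that every $\varepsilon$-singularity of $X_{A,0}$ yields a $\delta$-critical point of $F$.
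\end{lemma}
\begin{proof}
Put $\Psi(x):=\sum_i\psi(x_i)$, so that $\nabla\Psi(x)=2|x|$. If an orthogonal matrix $R$ has first row $a^T$, and $R'$ is obtained by negating its other rows, then $2\psi(\langle a,x\rangle)=\Psi(Rx)+\Psi(R'x)$. After rescaling $F$ and adding zero terms, we may thus write
\[
F(x)=\langle x,Bx\rangle+\sum_{\alpha\in\{0,1\}^r}c_\alpha\Psi(R_\alpha x),
\]
where $B$ is symmetric, the $R_\alpha$ are orthogonal, $|c_\alpha|\le1/49$, and $2^r$ is polynomially bounded.

Let $P$ be Paley's $7\times7$ matrix, whose $(i,j)$ entry is the Legendre symbol of $i-j$ modulo $7$. It satisfies $P^T=-P$, $P\mathbf 1=0$ and $P^TP=7I-\mathbf 1\mathbf 1^T$. Hence
\[
\cos\theta\,I+\frac{1-\cos\theta}7\,\mathbf 1\mathbf 1^T+\frac{\sin\theta}{\sqrt7}\,P
\]
is orthogonal. Its diagonal entries equal $v=(1+6\cos\theta)/7$, and its other entries are positive when $-5/7\le v<-1/2$. For $|c|\le1/49$, let $V(c)$ be this matrix with $v=-\sqrt{(1-c)/2}$. On each column of $V(c)$, the function $\Psi$ takes the value $1-2v^2=c$.

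Let $\widetilde V$ be $V(0)$ with its first row negated. Then $\psi(\widetilde V_{1j})=\sum_{i\ge2}\psi(\widetilde V_{ij})\ne0$ for every $j$. Put $h:=\widetilde V^{\otimes r}$. For a row index $i=(i_1,\dots,i_r)$, let $\alpha(i)\in\{0,1\}^r$ record which of its entries equal $1$. Since $\psi$ is multiplicative,
\[
\sum_{i:\,\alpha(i)=\alpha}\psi(h_{ij})=\prod_{l=1}^r\psi(\widetilde V_{1j_l})\ne0\qquad\text{for every }\alpha .
\]
The block matrix with blocks $h_{ij}\,V(c_{\alpha(i)})\otimes R_{\alpha(i)}$ is orthogonal, being the product of a block diagonal orthogonal matrix and $h\otimes I$. Its order $7^{r+1}m$ is polynomially bounded. Split its columns into consecutive groups $U_\nu$ of $m$ columns, $1\le\nu\le7^{r+1}$. The preceding identities give
\[
\Psi(U_\nu x)=\kappa_\nu\sum_\alpha c_\alpha\Psi(R_\alpha x),\qquad |\kappa_\nu|\le1,\quad 1/|\kappa_\nu|=O(1).
\]
Differentiating, we get $\kappa_\nu Bx+U_\nu^T|U_\nu x|=\frac12\kappa_\nu\nabla F(x)$.

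For a large $T$, set $A:=\sum_\nu U_\nu(\nu TI-\kappa_\nu B)U_\nu^T$. Suppose that $\|p\|=1$ and $\|Ap-|p|-\lambda p\|\le2/T$. The components $x_\nu:=U_\nu^Tp$ satisfy
\[
(\nu T-\lambda)x_\nu-\kappa_\nu Bx_\nu-U_\nu^T|p|=O(1/T).
\]
Take $\nu$ with $\nu T$ nearest to $\lambda$. All the other components are $O(1/T)$, so $p=U_\nu x_\nu+O(1/T)$. Therefore $\frac12\kappa_\nu\nabla F(x_\nu)=(\nu T-\lambda)x_\nu+O(1/T)$, and $x_\nu/\|x_\nu\|$ is an $O(1/T)$-critical point of $F$. It remains to replace $A$ by a rational symmetric matrix within $1/T$ of it, and to take $\varepsilon:=1/T$.
\end{proof}

We can now state the universality theorem for symmetric matrices.

\begin{theorem}\label{th:sym}
Fix $d\ge2$. Given a presented function $G_0$ on $\Sp^{d-1}$ and $\delta>0$, one can compute in polynomial time a rational symmetric matrix $A$ of order $n\equiv d\pmod2$ and $\varepsilon>0$ such that every $\varepsilon$-singularity of $X_{A,0}$ yields, in polynomial time, a $\delta$-critical point of $G_0$.
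\end{theorem}
\begin{proof}
For small $c>0$, the function $G(z):=\|z\|^2(\frac12+c\,G_0(z/\|z\|))$ satisfies {\bf A1}, and its Riemannian gradient is $c$ times that of $G_0$. Apply Lemma~\ref{le:layers} and then Lemma~\ref{le:tile}.
\end{proof}

\subsection{Complexity Analysis}
The two universality theorems lead to our main result.

\begin{theorem}\label{th:main}
\begin{enumerate}
\item[(i)] For even $n$, deciding whether $X_{A,b}$ has a singularity is NP-complete. Problem \eqref{eq:P} is NP-hard even under the promise that a singularity exists.
\item[(ii)] For odd $n$, problem \eqref{eq:P} is PPAD-complete.
\item[(iii)] For even $n$ and symmetric $A$, problem \eqref{eq:P} is PLS-complete.
\item[(iv)] For odd $n$ and symmetric $A$, problem \eqref{eq:P} is CLS-complete.
\end{enumerate}
All four statements remain true under the restrictions $b=0$ and $\|A^{-1}\|<1/3$.
\end{theorem}
\begin{proof}
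We begin with membership. For odd $n$, the problem is in PPAD by Theorem~\ref{th:known}(a). For symmetric $A$, the field $X_{A,b}$ is the Riemannian gradient of
\[
f(p)=\tfrac12\langle p,Ap\rangle-\tfrac12\sum_i\psi(p_i)-\langle b,p\rangle ,
\]
and $\nabla f$ is Lipschitz. For a small step $h$, passing from $p$ to the normalization of $p-hX_{A,b}(p)$ lowers $f$ by at least $h\varepsilon^2/2$, unless $p$ solves \eqref{eq:P}. Rounding the points and the values to polynomially many bits gives a local search problem whose local optima solve \eqref{eq:P}. This proves membership in PLS and, by Theorem~\ref{th:known}(c), in CLS for odd $n$.

For membership in NP, associate with each sign matrix $D$ the polynomials
\begin{equation}\label{eq:chi}
\chi_D(\lambda):=\det(A-D-\lambda I),\qquad q_D(\lambda):=\adj(A-D-\lambda I)\,b .
\end{equation}
A singularity is a unit vector in a polyhedron $\{x:(A-D-\lambda I)x=b,\ Dx\ge0\}$, where $\lambda$ is necessarily a root of the nonzero polynomial $\chi_D(\chi_D^2-\|q_D\|^2)$. Such a polyhedron meets the sphere if and only if its point of least norm has norm at most $1$ and it has either an extreme ray or a vertex of norm at least $1$. By Cramer's rule, these objects have polynomial size over $\mathbb Q(\lambda)$. Together with $D$ and $\lambda$, they form a certificate.

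We turn to hardness. In (iii) and (iv), it follows from Lemma~\ref{le:spheres} and Theorem~\ref{th:sym}, with $d=4$ and $d=3$ respectively. Below, $J$ is a block diagonal matrix of plane rotations by $\pi/2$.

For (i), we reduce from \textsc{Partition}: given $a\in\mathbb Z^d$, is $a$ orthogonal to some vector in $\{\pm1\}^d$? Appending a zero if necessary, assume that $d$ is even. Put
\[
\varrho(z):=|\langle a,z\rangle|+\sum_i\big||z_i|-|z_1|\big|,\qquad \Xi(z):=J\big(\max\{-\varrho(z),\min\{z_i,\varrho(z)\}\}\big)_{i=1}^d .
\]
A partition gives a zero of $\Xi$. Conversely, for a unit vector $z$, the vector $Jz$ is a unit tangent vector and
\[
\langle\Xi(z),Jz\rangle=\sum_i|z_i|\min\{|z_i|,\varrho(z)\}\ge\min\{1/d,\ \varrho(z)/\sqrt d\}.
\]
For small $\delta$, a $\delta$-singularity thus has $\varrho(z)\le\sqrt d\,\delta$. The integer $\langle a,\sgn z\rangle$ is then $O(\delta)$, hence zero. Theorem~\ref{th:gen} gives both hardness claims in (i).

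For (ii), take $f$ as in Theorem~\ref{th:known}(b), with $k$ even, and extend it to $\R^k$ by projecting onto the cube. Multiplying the constant terms of its circuit by $|x_0|$ gives a homogeneous circuit $\hat f(x_0,x)=|x_0|f(x/|x_0|)$, with $\|\hat f\|\le\sqrt k\,|x_0|$. On $\R^{k+1}$, put $\Xi(x_0,x):=(0,J(x-\hat f))$. Let $(x_0,x)$ be a $\delta$-singularity with multiplier $\lambda$. Then
\[
\|x\|\le\|(J-\lambda I)x\|\le\sqrt k\,|x_0|+\delta ,
\]
so $1/|x_0|=O(1)$. The first coordinate gives $\lambda=O(\delta)$, and hence $x-\hat f=O(\delta)$. Thus the projection of $x/|x_0|$ onto the cube is an $O(\delta)$-approximate fixed point of $f$, and Theorem~\ref{th:gen} applies.

All these reductions have $b=0$, and Remark~\ref{rem:shift} gives the last assertion.
\end{proof}

\section{Random Instances}\label{sec:ran}
This section shows that, for odd $n$, the hardness disappears when $(A,b)$ is replaced by $(\Sigma A\Sigma,\Sigma b)$ with a random sign matrix $\Sigma$. We use complementary pivoting in the manner of Lemke \cite{Lem}. The counting argument adapts the sign-invariant analysis of linear programming; see \cite{AKS,Todd}.

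With the notation \eqref{eq:chi}, put $x_D:=q_D/\chi_D$. Call $(A,b)$ \emph{nondegenerate} if $b$ has no zero entry and, for every $D$, all complex roots of $\chi_D\prod_iq_{D,i}$ are simple. An \emph{arc} consists of a sign matrix $D$ and a maximal open interval of $\lambda$ on which $\chi_D\ne0$, $Dx_D>0$ and $\|x_D\|<1$. Since $x_D\sim-b/\lambda$, exactly one arc reaches $-\infty$ and exactly one reaches $+\infty$.

For nondegenerate data, $\chi_D\ne0$ at a finite endpoint of an arc, because $x_D$ stays bounded. If $\|x_D\|=1$ there, then $x_D$ is a singularity. Otherwise, exactly one coordinate of $x_D$ vanishes, and we call the endpoint a \emph{pivot}.

\medskip\hrule
\begin{algorithm}\label{alg}
{\bf Pivoting Method}\medskip\hrule
\begin{description}
\item[Step 0.] Choose $\lambda\in\{-\infty,+\infty\}$ uniformly at random, and take the arc that reaches it.
\item[Step 1.] Move $\lambda$ to the other endpoint of the current arc. If $\|x_D(\lambda)\|=1$, then return $x_D(\lambda)$.
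\item[Step 2.] Find $i$ with $x_{D,i}(\lambda)=0$ and negate $D_{ii}$. Take the arc of the new $D$ with endpoint $\lambda$, and go to Step~1.
\end{description}
\hrule
\end{algorithm}

\begin{theorem}\label{th:avg}
Let $n\ge3$ be odd, and let $\Sigma$ be a uniformly random sign matrix.
\begin{enumerate}
\item[(i)] For nondegenerate $(A,b)$, Algorithm~\ref{alg} is well defined and returns a singularity. Its expected number of pivots on $(\Sigma A\Sigma,\Sigma b)$ is at most $n(n-1)/2$, with equality for some $(A,b)$.
\item[(ii)] A randomized algorithm solves \eqref{eq:P} for all rational data, and its expected running time on $(\Sigma A\Sigma,\Sigma b,\varepsilon)$ is polynomial in the length of $(A,b,\varepsilon)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Orient each arc so that $\lambda$ increases if $\chi_D>0$ and decreases otherwise. At a pivot with index $i$, let $D'$ be $D$ with $D_{ii}$ negated. Cramer's rule gives $q_{D',i}\equiv q_{D,i}$, so $\chi_{D'}\ne0$ and $x_{D'}=x_D$ at the pivot. The oriented derivatives of the $i$-th coordinate are $q_{D,i}'/|\chi_D|$ and $q_{D,i}'/|\chi_{D'}|$, which have the same nonzero sign. Thus one arc enters the pivot and one leaves it. As $n$ is odd, the orientation points away from both $-\infty$ and $+\infty$. There are finitely many arcs, so the two paths starting there are disjoint and end at singularities.

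Passing to $(\Sigma A\Sigma,\Sigma b)$ preserves $\chi_D$ and replaces $q_D$ by $\Sigma q_D$. A pivot is specified by $i$, the entries $D_{jj}$ with $j\ne i$, and a root of $q_{D,i}$. This leaves at most $n(n-1)2^{n-1}$ candidates. Each is a pivot for at most two matrices $\Sigma$, since $D_{jj}\Sigma_{jj}x_{D,j}>0$ determines $\Sigma_{jj}$ for $j\ne i$. On average, the two paths therefore contain at most $n(n-1)$ pivots together, which proves the bound.

For equality, let $h_i(t):=\prod_{j=1}^{n-1}(t-in-j)$ for $1\le i\le n$. These distinct translates of one polynomial form a basis of the polynomials of degree less than $n$. Define $A_0$ and $b_0$ by
\[
A_0h(t)=t\,h(t)-(t^n+1)\mathbf 1,\qquad b_0:=-\mathbf 1 .
\]
The eigenvalues of $A_0$ are the roots of $t^n+1$, and $(A_0-tI)^{-1}b_0=h(t)/(t^n+1)$. The polynomial $(t^n+1)\prod_ih_i$ has simple roots, so $(TA_0,b_0)$ is nondegenerate for large $T$. For these data and every $D$, we have $Tx_D(Tt)\to h(t)/(t^n+1)$ uniformly on $t\ge0$ as $T\to\infty$. Hence, for every $\Sigma$, the path from $+\infty$ reaches $\lambda=0$, and each coordinate changes sign at least $n-1$ times on the way. This path has at least $n(n-1)$ pivots, so the bound is attained.

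For (ii), let $\Delta(B,c)$ be $\prod_ic_i$ times the discriminant in $\lambda$ of $\det(B-\lambda I)\prod_i(\adj(B-\lambda I)c)_i$. This is a homogeneous polynomial in $(B,c)$. For all sign matrices $D$ and $\Sigma'$, the polynomial
\[
\eta\longmapsto\Delta(A-D+\eta\Sigma'A_0\Sigma',\ b+\eta\Sigma'b_0)
\]
has leading coefficient $\pm\Delta(A_0,b_0)\ne0$, and its degree and bit size are polynomially bounded. By Cauchy's root bound, one small $\eta>0$ of polynomial length avoids the roots of all these polynomials. Perturb the data in this way with a uniformly random $\Sigma'$, and run Algorithm~\ref{alg}. The vector field changes by $O(\eta)$, so rounding the output solves \eqref{eq:P}. Since $\Sigma\Sigma'$ is independent of $\Sigma$, part (i) applies conditionally on $\Sigma\Sigma'$. Finally, each pivot takes polynomial time, because it only requires isolating and comparing real roots of $q_{D,i}$ and $\chi_D^2-\|q_D\|^2$.
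\end{proof}

\begin{remark}
Termination and the pivot bound also hold for even $n$ when $\|A^{-1}\|<1$ and $\det A<0$. The method can fail only if an oriented path runs from $-\infty$ to $+\infty$. Such a path would first reach $\lambda=0$ with $\lambda$ increasing, so that $\chi_D(0)\ge0$. But $\chi_D(0)=\det A\,\det(I-A^{-1}D)<0$.
\end{remark}

\section{Conclusions}\label{sec:con}
We have shown that absolute value vector fields are as hard as general vector fields on spheres, and that the parity of $n$ and the symmetry of $A$ determine their complexity class. In particular, unless P $=$ NP, no globalization of the Newton method solves in polynomial time all the instances that have a singularity and satisfy $\|A^{-1}\|<1/3$. Our reductions use exponentially small tolerances, and we leave open the complexity at a fixed tolerance. Theorem~\ref{th:avg} gives an efficient method for sign-invariant random instances with odd $n$. It does not cover the planted instances with even $n$ tested in \cite{OO}, and we have not run numerical experiments.

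\begin{thebibliography}{99}
\bibitem{AKS} I. Adler, R. M. Karp, and R. Shamir. A simplex variant solving an $m\times d$ linear program in $O(\min(m^2,d^2))$ expected number of pivot steps. \emph{J. Complexity}, 3:372--387, 1987.
\bibitem{BFP} J. Y. Bello Cruz, O. P. Ferreira, and L. F. Prudente. On the global convergence of the inexact semi-smooth Newton method for absolute value equation. \emph{Comput. Optim. Appl.}, 65:93--108, 2016.
\bibitem{OF} F. R. de Oliveira and O. P. Ferreira. Newton method for finding a singularity of a special class of locally Lipschitz continuous vector fields on Riemannian manifolds. \emph{J. Optim. Theory Appl.}, 185:522--539, 2020.
\bibitem{OO} F. R. de Oliveira and F. R. Oliveira. A global version of the Newton method for finding a singularity of the nonsmooth vector fields on Riemannian manifolds. arXiv:2006.01559, 2020.
\bibitem{EY} K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. \emph{SIAM J. Comput.}, 39:2531--2597, 2010.
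\bibitem{FGHS1} J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of gradient descent: CLS $=$ PPAD $\cap$ PLS. \emph{J. ACM}, 70(1), 2022.
\bibitem{FGHS2} J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of computing KKT solutions of quadratic programs. \emph{STOC}, 2024. arXiv:2311.13738.
\bibitem{GH} P. W. Goldberg and A. Hollender. The Hairy Ball problem is PPAD-complete. \emph{J. Comput. System Sci.}, 122:34--62, 2021. Theorem numbering as in the 2019 version of arXiv:1902.07657.
\bibitem{GBRS} A. Griewank, J.-U. Bernt, M. Radons, and T. Streubel. Solving piecewise linear equations in abs-normal form. arXiv:1701.00753.
\bibitem{Hla} M. Hlad\'ik, H. Moosaei, F. Hashemi, S. Ketabchi, and P. M. Pardalos. An overview of absolute value equations: from theory to solution methods and challenges. arXiv:2404.06319, 2024.
\bibitem{HZ} A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. \emph{COLT}, 2023. arXiv:2310.09157.
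\bibitem{Lem} C. E. Lemke. Bimatrix equilibrium points and mathematical programming. \emph{Management Sci.}, 11:681--689, 1965.
\bibitem{Man} O. L. Mangasarian. Absolute value programming. \emph{Comput. Optim. Appl.}, 36:43--53, 2007.
\bibitem{Todd} M. J. Todd. Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems. \emph{Math. Programming}, 35:173--192, 1986.
\end{thebibliography}

\end{document}
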